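# The Value of the Marginal in Well-Specified Discriminative Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a discriminative model is well-specified, knowing the distribution of the inputs does not improve the leading term of the logarithmic risk, and unlabeled data are commonly regarded as useless. We determine what this knowledge is actually worth on a finite input space. With $n$ labels, it lowers the Bayes risk by $\gamma n^{-3}+o(n^{-3})$, for an explicit constant $\gamma$. For logistic regression on an irreducible design of dimension at least two, $\gamma$ is positive for every smooth prior. For the same model we prove, with no prior and no regularity assumption, that the set of marginals for which a consistent estimator is admissible shrinks to at most one point.

## 1. Introduction

A discriminative model describes a label $Y$ given an input $X$ and leaves the marginal $q$ of $X$ unspecified. Unlabeled data reveal only $q$, and two classical arguments suggest that they cannot help when the model is correct. They carry no Fisher information about the parameter $\theta$ (Zhang & Oles, 2000). They also leave the posterior of $\theta$ unchanged when $\theta$ and $q$ are independent a priori (Seeger, 2002), which has motivated priors that couple the two (Lasserre et al., 2006).

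Sokolovska et al. (2008) showed that misspecification changes this picture. They constructed an efficient estimator for a known marginal on a finite input space and computed its gain in logarithmic risk. The gain is of order $1/n$, and its coefficient vanishes when the model is well-specified. Later efficiency theory has the same blind spot: it finds a gain only when the influence function has a nonzero conditional mean given $X$ (Kawakita & Kanamori, 2013; Chakrabortty & Cai, 2018; Xu et al., 2025).

Gains under a correct model are known in other settings, surveyed by Mey and Loog (2019). They use large hypothesis classes with specially chosen marginals (Darnstädt et al., 2013; Golovnev et al., 2019), or differences in how the labeled and unlabeled data are sampled (Tian et al., 2023). The closest result to ours is the ancillarity paradox of Brown (1990): the least squares intercept can be inadmissible when the law of the design is known. That result concerns a particular estimator. In Brown's problem, a posterior mean remains admissible whatever the law of the design.

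In this paper, we ask what lies behind the vanishing coefficient. At which order does the marginal first matter in a well-specified model, and can any estimator afford to ignore it? We find that it matters at order $n^{-3}$, and we compute the constant. We then show that, for logistic regression, no consistent estimator can ignore it without being dominated for all large $n$.

Our starting point is that the risk depends on $q$ even when the posterior does not (Peters et al., 2017, Section 5.1.2). We combine this with the observation of Komaki (1996) that a Bayesian predictive distribution lies slightly outside the model. Terms of order $n^{-3}$ were studied by Kano (1997) for estimation in curved exponential families. To our knowledge, neither of our main results has appeared before.

Section 2 states the results, first for a general model and then for logistic regression. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

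## 2. Semi-Supervised Bayes Estimator

Let $\mathcal X$ and $\mathcal Y$ be finite, and let $g_\theta(y|x)$, $\theta\in\mathbb R^p$, be a discriminative model. We write $q\otimes\eta$ for the joint law with marginal $q$ and conditional $\eta$. All marginals are positive. The $n$ labeled observations are i.i.d. with law $q\otimes g_\theta$, where $\theta$ belongs to a set $\Theta\subset\mathbb R^p$.

An estimator returns a point $a\in\mathbb R^p$. Its risk is the expectation of the excess logarithmic loss

$$L_q(\theta,a)=\sum_{x,y}q(x)\,g_\theta(y|x)\log\frac{g_\theta(y|x)}{g_a(y|x)}. \tag{1}$$

Put $\ell_a=-\log g_a$ and $\psi(\pi)=\arg\min_a \mathrm E_\pi[\ell_a]$. The maximum likelihood estimator is $\psi$ applied to the empirical law. The estimator of Sokolovska et al. (2008) is $\psi(q\otimes\hat\eta_n)$, where $\hat\eta_n$ is the empirical conditional.

### 2.1. Preliminary: Independent Priors

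Suppose that $(\theta,q)$ is drawn from a prior and that $q$ is revealed. Minimizing the posterior expectation of (1) gives

$$a_q=\psi(q\otimes\eta_q),\qquad \eta_q=\mathrm E[g_\theta\mid \text{data},\,q]. \tag{2}$$

This is the estimator of Sokolovska et al. with $\hat\eta_n$ replaced by the posterior predictive. Such projections are also used to compress Bayesian predictions (Snelson & Ghahramani, 2005).

If $\theta$ and $q$ are independent, then $\eta_q$ does not depend on $q$. However, it is a mixture of members of the model, and so it usually lies outside the model.

For instance, take logistic regression with an intercept and three equally spaced inputs, so that the three odds must be in geometric progression. If the posterior gives equal mass to the odds $(1,1,1)$ and $(1,3,9)$, the predictive odds are $(1,5/3,7/3)$. No parameter fits these, and the best compromise depends on $q$. Uncertainty about $\theta$ thus acts like a small misspecification.

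### 2.2. General Discriminative Model

Let $s=\nabla_\theta\log g_\theta$ and $J=J_q(\theta)=\mathrm E_{q\otimes g_\theta}[ss^{\mathrm T}]$. For a function $u$ on $\mathcal X\times\mathcal Y$, define

$$\Pi_q u=J^{-1}\sum_{x,y}q(x)\,u(x,y)\,s(x,y).$$

Taking $u=\frac12\operatorname{trace}(J^{-1}\nabla_\theta^2 g_\theta)$, set

$$\omega_x=\sum_y\big\{u(x,y)-\nabla_\theta g_\theta(y|x)^{\mathrm T}\,\Pi_q u\big\}\,s(x,y). \tag{3}$$

The term in braces, divided by $n$, is Komaki's displacement of the predictive away from the model.

Let $\mathcal R_{n,m}$ be the smallest prior-averaged risk of any estimator that uses $n$ labeled observations and $m$ further inputs drawn from $q$. Let $\mathcal R_{n,\infty}$ be the smallest such risk when $q$ is known. To differentiate a prior density $W(\theta,q)$ in $q(x)$, we extend it to positive weights as a function of $q/\sum_x q(x)$.

**Theorem 1** *Assume that:*

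1. *$g_\theta(y|x)$ is positive and smooth in $\theta$;*
2. *for $\theta\in\Theta$, the matrix $J_q(\theta)$ is nonsingular, and $g_{a_k}\to g_\theta$ implies $a_k\to\theta$;*
3. *the prior has a smooth positive density $W$ on $\Theta\times\mathcal Q$, where $\Theta$ and the set of marginals $\mathcal Q$ are compact and convex, with nonempty interiors.*

*Then, for $m=O(n)$, including $m=0$,*

$$\mathcal R_{n,m}-\mathcal R_{n,\infty}=\frac{\gamma+o(1)}{n^2(n+m)}, \tag{4}$$

*where*

$$\gamma=\frac12\,\mathrm E_W\Big[\sum_x q(x)\,v_x^{\mathrm T}J^{-1}v_x\Big],\qquad v_x=\omega_x+\frac{\partial}{\partial q(x)}\nabla_\theta\log W. \tag{5}$$

The second term of $v_x$ measures what $q$ says about $\theta$, and it vanishes for independent priors. The first term measures the effect of $q$ on the loss. Both enter at the same order, so a fixed smooth coupling of the priors cannot raise the gain above order $n^{-3}$.

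For independent priors, (4) has a simple reading. Sokolovska et al. obtain the gain $\frac1{2n}\operatorname{trace}\{(I-H)J^{-1}\}$, where $I-H$ is the covariance of the conditional mean of the score. Theorem 1 with $m=0$ is the same formula, with conditional mean $\omega_X/n$.

**Corollary 2** *Under the same assumptions, $\mathcal R_{n,\infty}-\mathcal R_{n+1,\infty}\sim p/(2n^2)$. Hence $\mathcal R_{n+1,0}<\mathcal R_{n,\infty}$ for all large $n$.*

Complete knowledge of the marginal is therefore worth about $2\gamma/(pn)$ of one label.

### 2.3. Application to Logistic Regression

Let $\mathcal Y=\{0,1\}$ and $g_\theta(1|x)=\sigma_x=\sigma(\theta^{\mathrm T}x)$, where $\sigma$ is the logistic function and $\mathcal X$ spans $\mathbb R^p$. Assumptions 1 and 2 then hold. A zero input is uninformative, and the observation $(-x,y)$ is equivalent to $(x,1-y)$. We therefore assume that no input is zero and that no two inputs are opposite.

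With $K_{xz}=x^{\mathrm T}J^{-1}z$, formula (3) becomes $\omega_x=\frac12\sigma_x(1-\sigma_x)\,\kappa_x\,x$, where

$$\kappa_x=(1-2\sigma_x)K_{xx}-\sum_z q(z)\,\sigma_z(1-\sigma_z)(1-2\sigma_z)\,K_{zz}K_{xz}. \tag{6}$$

One might hope to choose the prior so that the two terms of $v_x$ cancel. This is rarely possible.

**Proposition 3** *Consider logistic regression with a prior as in Theorem 1.*

*(a) If $\theta$ and $q$ are independent, then $\gamma>0$ if and only if $|\mathcal X|>p$.*

*(b) If the inputs lie on exactly $p$ lines through the origin, then $\gamma=0$ if and only if $W$ has the form $W_1(\theta)\,W_2(q)\,\{\det J_q(\theta)\}^{-1/2}$.*

*(c) If they lie on more than $p$ lines, then $\gamma>0$ for every prior.*

When a neutral coupling exists, it is thus the reciprocal of Jeffreys' prior.

We now drop the prior. Call $\mathcal X$ *irreducible* if it cannot be split into two nonempty parts whose linear spans meet only at $0$. For an estimator $\delta_n$ based on $n$ labeled observations, let $\mathcal A_n$ be the set of marginals $q$ for which no estimator has strictly smaller risk than $\delta_n$ at every $\theta\in\Theta$. The competing estimator may depend on $q$. The set $\mathcal A_n$ contains every marginal for which $\delta_n$ is admissible.

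**Theorem 4** *Let $\mathcal X$ be irreducible, with $p\ge2$. Let $\Theta\subset\mathbb R^p$ be closed and contain an open ball $U$; the case $\Theta=\mathbb R^p$ is allowed. Suppose that, for some marginal $q_0$ and every $\theta\in U$, we have $\delta_n\to\theta$ in probability under $q_0\otimes g_\theta$. Then, for every compact set $\mathcal Q$ of positive marginals,*

$$\operatorname{diam}(\mathcal A_n\cap\mathcal Q)\to0.$$

The only assumption on $\delta_n$ is consistency, and the comparison of risks is exact. For all large $n$, and all $q\in\mathcal Q$ outside a set of vanishing diameter, knowing $q$ allows a strict improvement at every parameter value simultaneously. This covers penalized likelihood estimators. It also covers supervised Bayes estimators, which no supervised estimator dominates over all $(\theta,q)$.

One exceptional marginal must be allowed. For fixed $q$ and a uniform prior on $U$, the estimator (2) is consistent on $U$. As a unique Bayes estimator, it is admissible for that $q$ at every $n$. In this sense, a consistent sequence of admissible estimators identifies the marginal for which it was built.

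## 3. Examples

### 3.1. A Three-Point Design

Let $x=(1,\xi)^{\mathrm T}$ with $\xi\in\{-1,0,1\}$. This design is irreducible. Take independent priors, and evaluate the integrand of (5) at the uniform marginal and at a parameter with $\sigma_x\equiv\beta<1/2$. Then

$$K_{xx}=\frac{1+\frac32\xi^2}{\beta(1-\beta)},\qquad \omega_x=\tfrac12(1-2\beta)\big(\tfrac32\xi^2-1\big)\,x,$$

so that

$$\frac12\sum_x q(x)\,\omega_x^{\mathrm T}J^{-1}\omega_x=\frac{3\,(1-2\beta)^2}{32\,\beta(1-\beta)}.$$

The constant grows like the reciprocal of the Bayes error $\beta$. Sokolovska et al. found that a small Bayes error favors unlabeled data under misspecification. Here the same happens in a correct model.

### 3.2. Count Vectors and Reducible Designs

The simulations of Sokolovska et al. use vectors of ten counts that sum to three. This design contains a multiple of every coordinate vector, and a vector supported on any given pair of coordinates, so it is irreducible. Proposition 3(c) and Theorem 4 both apply to it. We do not claim that they explain the small-sample gains observed there, since those simulations tie $q$ to $\theta$.

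Irreducibility cannot be removed from Theorem 4. If $\mathcal X$ splits into two parts, the model separates into two regressions. With $\Theta=\mathbb R^p$ and independent priors on the two blocks of parameters, the estimator (2) does not depend on the total mass of either part. It is then admissible for a whole segment of marginals.

## 4. Conclusion

In a well-specified model on a finite input space, the marginal is eventually worth less than one label, and its effect on the Bayes risk is $\gamma n^{-3}$ to leading order. Nevertheless, for logistic regression on an irreducible design with $p\ge 2$, every consistent supervised estimator is eventually dominated by a semi-supervised one.

These results concern estimators that return a member of the model. A learner that may return the posterior predictive itself has no use for $q$ under independent priors. Theorem 4 gives no lower bound on the margin of domination, and Theorem 1 shows that its average can be as small as $O(n^{-3})$. We leave open the case $p=1$ of Theorem 4 and the extension to infinite input spaces.

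## Appendix: Proofs

### Proof of Theorem 1

Let $\mathcal F$ denote the data and $(\theta_0,q_0)$ the pair that generated them. Let $\mu$ be the posterior of $\theta$ under the uniform prior on $\Theta\times\mathcal Q$. Write $\bar\theta$ and $\Sigma$ for its mean and covariance, and put $\tau_k=\mu[|\theta-\bar\theta|^k]$.

Under $W$, the law of $\theta$ given $(\mathcal F,q)$ is proportional to $W(\theta,q)\,\mu(d\theta)$. Let $\bar q$ and $V$ be the mean and covariance of $q$ given $\mathcal F$. With $\pi_q=q\otimes\eta_q$, we have $\mathcal R_{n,m}-\mathcal R_{n,\infty}=\mathrm E[G]$, where

$$G=\inf_a\ \mathrm E\Big[\mathrm E_{\pi_q}[\ell_a]-\inf_b\mathrm E_{\pi_q}[\ell_b]\ \Big|\ \mathcal F\Big]. \tag{7}$$

Taking $a\in\Theta$ shows that $G$ is bounded.

*Posterior moments.* The map $(\theta,q)\mapsto q\otimes g_\theta$ is an injective immersion on a compact convex set, so it is bi-Lipschitz. The minimum distance estimator therefore has errors with $k$th moments $O(n^{-k/2})$, uniformly. By Jensen's inequality, the prior-averaged $k$th error moment of a posterior mean is at most $2^k$ times that of any estimator. Since $W$ is bounded above and below, for every $k\geq 2$,

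$$\mathrm E[\tau_k]+\mathrm E|q-\bar q|^k=O(n^{-k/2}). \tag{8}$$

We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It applies to a smooth model with nonsingular information and uniformly consistent tests, at an interior point where the prior density is continuous and positive. It states that the centered and rescaled posterior converges in total variation, in probability, to the normal law whose covariance is the inverse information. Here the minimum distance estimator supplies the tests.

We apply the theorem to $\mu$, and to the posterior of $q$ under the uniform prior. The actual posterior of $q$ differs from the latter by the factor $\mu[W(\cdot,q)]$. The logarithm of this factor is uniformly Lipschitz, so it does not change the limit. Together with (8), this gives, in probability,

$$(\bar\theta,\bar q)\to(\theta_0,q_0),\qquad n\Sigma\to J_{q_0}(\theta_0)^{-1},\qquad (n+m)V\to\operatorname{diag}(q_0)-q_0q_0^{\mathrm T}. \tag{9}$$

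*Expansion of $a_q$.* Expanding $\eta_q=\mu[g_\theta W]/\mu[W]$ around $\bar\theta$ gives

$$\eta_q=g_{\bar\theta}+\nabla g_{\bar\theta}^{\mathrm T}\,\Sigma\,\nabla_\theta\log W(\bar\theta,q)+\tfrac12\operatorname{trace}(\Sigma\nabla^2g_{\bar\theta})+O(\tau_3).$$

This holds uniformly in $q$, together with its first derivatives in $q$. We have used $\tau_2^2\le\tau_4=O(\tau_3)$.

Suppose that $\pi$ is close to some $q\otimes g_\theta$. By Pinsker's inequality and assumption 2, every $a$ with $\mathrm E_\pi[\ell_a]\le\mathrm E_\pi[\ell_\theta]$ is close to $\theta$. The Hessian is positive definite there, so $\psi$ is well defined and smooth near the model. Implicit differentiation gives

$$\psi\big(q\otimes(g_\theta+u)\big)=\theta+\Pi_qu+O(|u|^2).$$

The remainder has derivatives $O(|u|^2)$ in $q$ and $O(|u|)$ in $u$. Also, $\Pi_q(\nabla g^{\mathrm T}h)=h$ for every vector $h$. Hence, on the event $\{\tau_2\le\epsilon_0\}$ for a small fixed $\epsilon_0$,

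$$a_q=\bar\theta+\Sigma\,\nabla_\theta\log W(\bar\theta,q)+\tfrac12\Pi_q\operatorname{trace}(\Sigma\nabla^2g_{\bar\theta})+O(\tau_3), \tag{10}$$

again together with first derivatives in $q$. Here $\Pi_q$ is evaluated at $\bar\theta$.

For fixed $u$,

$$\frac{\partial\,\Pi_qu}{\partial q(x)}=J^{-1}\sum_y\big\{u-\nabla g^{\mathrm T}\Pi_qu\big\}(x,y)\,s(x,y).$$

From now on, evaluate $J$ and $v_x$ at $(\theta_0,q_0)$. By (8)–(10), uniformly in $q$,

$$n\,\frac{\partial a_q}{\partial q(x)}=J^{-1}v_x+o_P(1)+O_P(1)\,|q-\bar q|. \tag{11}$$

*The gap.* On $\{\tau_2\le\epsilon_0\}$, the infimum in (7) is attained at $\psi(\mathrm E[\pi_q|\mathcal F])=\bar\theta+O(\tau_2)$. For $a=\bar\theta+O(\tau_2)$, the integrand in (7) equals

$$\tfrac12(a-a_q)^{\mathrm T}\big\{J_{\bar q}(\bar\theta)+O(\tau_2+|q-\bar q|)\big\}(a-a_q).$$

By (8), the region $|q-\bar q|>n^{-1/4}$ contributes $o_P(n^{-3})$. Minimizing over $a$ therefore gives

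$$G=\big(\tfrac12+o_P(1)\big)\operatorname{trace}\{J\operatorname{Cov}(a_q|\mathcal F)\}+o_P(n^{-3}).$$

We have $\sum_xq_0(x)v_x=0$, by the definition of $\Pi_q$ and the homogeneity of $W$. Integrating (11) from $\bar q$ to $q$ and using (9), we obtain

$$n^2(n+m)\,G\to\tfrac12\sum_xq_0(x)\,v_x^{\mathrm T}J^{-1}v_x\quad\text{in probability}.$$

Finally, (10) shows that $a_q$ is $O(\tau_2)$-Lipschitz in $q$. Choosing $a=a_{\bar q}$ in (7) gives

$$G\le C\tau_2^2\operatorname{trace}V+C\,\mathbf 1\{\tau_2>\epsilon_0\}.$$

By (8), $n^3G$ is bounded in $L^2$. We may therefore take expectations, which proves (4). ∎

### Proof of Corollary 2

An extra labeled pair $(X,Y)$ replaces $W$ by $Wg_\theta(Y|X)$ in (10), so it moves $a_q$ by $\Sigma\,s(X,Y)+O(\tau_3)$. The same quadratic expansion and moment bounds give

$$n^2(\mathcal R_{n,\infty}-\mathcal R_{n+1,\infty})\to\tfrac12\mathrm E[s^{\mathrm T}J^{-1}s]=p/2.$$

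The second claim follows because $\mathcal R_{n+1,0}-\mathcal R_{n+1,\infty}=O(n^{-3})$. ∎

### Proof of Proposition 3

The functions $1$ and $\theta\mapsto\sigma(\theta^{\mathrm T}x)$, $x\in\mathcal X$, are linearly independent. Indeed, choose $\zeta$ so that the numbers $|\zeta^{\mathrm T}x|$ are positive and distinct. Along $\theta=t\zeta$, the functions approach their limits at distinct exponential rates.

Regard $\kappa_x$ as an analytic function on $\mathbb R^p\times(0,\infty)^{\mathcal X}$, homogeneous in $q$. We claim that

$$\sum_xc_xx=0\ \text{ and }\ c\ne0\quad\Longrightarrow\quad\sum_xc_x\kappa_x\not\equiv0. \tag{12}$$

By (6), the last sum equals $\sum_xc_x(1-2\sigma_x)K_{xx}$. For the weights $q(x)=1/\{\sigma_x(1-\sigma_x)\}$, each $K_{xx}$ is a positive constant. Linear independence then gives (12).

(a) Here $\gamma=0$ if and only if every $\kappa_x$ vanishes identically. If $|\mathcal X|>p$, this contradicts (12). If $|\mathcal X|=p$, it holds because $\kappa$ is the residual of a weighted linear regression on $x$.

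(b) In coordinates along the $p$ lines, $J$ is diagonal, and (6) reduces to

$$\omega_x=\tfrac12\,\frac{\partial}{\partial q(x)}\nabla_\theta\log\det J.$$

Thus $\gamma=0$ if and only if the mixed derivatives of $\log(W\sqrt{\det J})$ in $\theta$ and $q$ vanish. This is the stated factorization.

(c) Suppose that $\gamma=0$. Then $\omega_x=-\partial_{q(x)}\nabla_\theta\log W$ on an open set, and so $\partial_{q(z)}\omega_x=\partial_{q(x)}\omega_z$. The left side is a multiple of $x$ and the right side is a multiple of $z$. Hence $\partial_{q(z)}\kappa_x=0$ whenever $z$ is not parallel to $x$. By analyticity, this holds everywhere.

Choose a nontrivial linear relation among pairwise nonparallel inputs, and let $x$ have a nonzero coefficient in it. The inputs not parallel to $x$ then span $\mathbb R^p$. Multiply their weights by $t$ and let $t\to\infty$. This leaves $\kappa_x$ unchanged, while $J^{-1}=O(1/t)$ and (6) gives $\kappa_x=O(1/t)$. So $\kappa_x\equiv0$ for every such $x$, contradicting (12). ∎

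### Proof of Theorem 4

Suppose the conclusion fails. Along a subsequence, there are $q_n,q_n'\in\mathcal A_n$ converging to distinct positive marginals $q$ and $q'$. Put

$$M_q(\theta)=\sum_xq(x)\,\sigma(\theta^{\mathrm T}x)\,x.$$

This is the gradient of a strictly convex function with Hessian $J_q$, so it is a diffeomorphism onto a connected open set. Moreover, $\nabla_aL_q(\theta,a)=M_q(a)-M_q(\theta)$.

We write $D$ for a table of counts on $\mathcal X\times\mathcal Y$, and $Df=\sum_{x,y}D(x,y)f(x,y)$. We use the same notation for laws, and put $\pi_\theta=q_0\otimes g_\theta$. Steps 1–3 are stated for $q_n$ and apply equally to $q_n'$.

**Step 1: $\delta_n$ satisfies a Bayes equation.** This is the separation argument of Wald (1950). Let $\mathcal E$ be the closure of $\{g_\theta:\theta\in\Theta\}$ among conditional laws, and extend $M_q$ by $M_q(\eta)=\sum_xq(x)\eta(1|x)x$. To each $\eta\in\mathcal E$ attach the vector, indexed by samples $Z$,

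$$\Big((q_n\otimes\eta)^{\otimes n}(Z)\,\big\{M_{q_n}(\delta_n(Z))-M_{q_n}(\eta)\big\}\Big)_Z .$$

For $\eta=g_\theta$, this is the gradient of the risk with respect to the estimator.

These vectors form a compact set. If $0$ were outside its convex hull, some direction would have inner product at most $-1$ with all of them. The loss has bounded Hessian, so a small step in that direction would strictly reduce the risk at every $\theta$. This contradicts $q_n\in\mathcal A_n$. Hence there is a finitely supported prior on $\mathcal E$ for which $M_{q_n}(\delta_n(Z))$ is the posterior mean of $M_{q_n}(\eta)$, whenever $Z$ has positive probability.

For $n\ge2|\mathcal X|$, this prior has an atom of the form $g_\theta$. To see this, choose an atom $\eta$ whose support $S\subset\mathcal X\times\mathcal Y$ is maximal for inclusion, and a sample whose set of observed pairs is $S$. The posterior charges only atoms with support $S$.

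If $S\neq\mathcal X\times\mathcal Y$, then $\eta=\lim g_{\theta_k}$ for some sequence with $|\theta_k|\to\infty$ and $\theta_k/|\theta_k|\to\zeta$. At each $x$ with $\zeta^{\mathrm T}x\ne0$, the set $S$ contains only the label $\mathbf 1\{\zeta^{\mathrm T}x>0\}$. It follows that $\zeta^{\mathrm T}M_{q_n}(\delta_n)=\sum_xq_n(x)(\zeta^{\mathrm T}x)_+$, which is impossible for $\delta_n\in\mathbb R^p$. So $\eta$ is positive, and $\eta=g_\theta$ with $\theta\in\Theta$ because $\Theta$ is closed.

Let $w_n$ be the restriction of the prior to $\Theta$. For any integer table $D$, define

$$\Lambda(D)=\log\int \exp(D\log g_\vartheta)\,w_n(d\vartheta),\qquad \mu_D(d\vartheta)=\exp\{D\log g_\vartheta-\Lambda(D)\}\,w_n(d\vartheta).$$

If every entry of $D$ is positive, all the other atoms have likelihood zero. For such tables,

$$M_{q_n}(\delta_n(D))=\mu_D[M_{q_n}]. \tag{13}$$

**Step 2: the posterior is consistent.** Fix $x$ and put $h=\sigma(\vartheta^{\mathrm T}x)$. Let $e_x$ be the change of table that turns one pair $(x,0)$ into $(x,1)$. Let $\bar h$ and $V_h$ be the mean and variance of $h$ under the posterior with that pair removed. Then

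$$\operatorname{Var}_{\mu_D}(h)\le\frac{V_h}{1-\bar h}\le\frac{V_h}{\bar h}+\frac{V_h}{1-\bar h}=\mu_{D+e_x}[h]-\mu_D[h].$$

Draw $D$ from $\pi_\theta$, with $\theta\in U$. Given the inputs, the counts of positive labels are independent binomials. So the laws of $D$ and $D+e_x$ are $o(1)$ apart in total variation, and $\operatorname{Var}_{\mu_D}(h)\to0$ in mean.

By (13) and the consistency of $\delta_n$, the posterior of $M_q(\vartheta)$ concentrates at $M_q(\theta)$, in probability. We can therefore choose deterministic tables $D_n^\theta$ such that $D_n^\theta/n\to\pi_\theta$ and $\mu_{D_n^\theta}$ converges weakly to the point mass at $\theta$.

**Step 3: the concentration is uniform.** Put $c_n(\theta)=n^{-1}\Lambda(D_n^\theta)-\pi_\theta\log g_\theta$. Since $\log g_\vartheta$ is Lipschitz in $\vartheta$, Step 2 gives, for every ball $B(\theta,r)$ with $\theta\in U$,

$$\limsup_n\big|n^{-1}\log w_n(B(\theta,r))-c_n(\theta)\big|\le Cr. \tag{14}$$

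Restrict the integral defining $\Lambda(D_n^{\theta'})$ to this ball, and let $r\to0$. This gives

$$\liminf_n\{c_n(\theta')-c_n(\theta)\}\ge-L_{q_0}(\theta',\theta)\ge-C|\theta-\theta'|^2.$$

Subdividing the segment from $\theta$ to $\theta'$, and then exchanging its ends, shows that $c_n(\theta')-c_n(\theta)\to0$.

Fix $\theta_0\in U$ and rescale $w_n$ so that $c_n(\theta_0)=0$. By (14) and a finite covering,

$$n^{-1}\log w_n(B)\to0\quad\text{for every open ball }B\text{ with }\bar B\subset U. \tag{15}$$

Fix such a ball $B_0=B(\theta_0,r_0)$. To control its complement, put $f_\vartheta=\log(g_\vartheta/g_{\theta_0})$, so that $|f_\vartheta|\le C|\vartheta-\theta_0|$. For small $\epsilon>0$, choose $\theta_1,\dots,\theta_{2p}\in U$ such that the vectors $M_{q_0}(\theta_j)-M_{q_0}(\theta_0)$ are $\pm\epsilon$ times the coordinate vectors. We have

$$(\pi_{\theta_j}-\pi_{\theta_0})f_\vartheta=\{M_{q_0}(\theta_j)-M_{q_0}(\theta_0)\}^{\mathrm T}(\vartheta-\theta_0).$$

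Hence, for $D/n$ in a small neighborhood $\mathcal O$ of $\pi_{\theta_0}$, for large $n$, and for all $\vartheta$,

$$Df_\vartheta\le\max_jD_n^{\theta_j}f_\vartheta-\frac{n\epsilon}{2\sqrt p}\,|\vartheta-\theta_0|.$$

Since $c_n(\theta_j)\to0$, we also have $\int\exp(D_n^{\theta_j}f_\vartheta)\,dw_n\le\exp(Cn\epsilon^2)$. By (15), $\int\exp(Df_\vartheta)\,dw_n\ge\exp(-o(n))$. If $\epsilon$ is small relative to $r_0$, these bounds show that $\mu_D[\exp(b|\vartheta|);\,\vartheta\notin B_0]$ is exponentially small for each fixed $b$.

Shrink $\mathcal O$ so that its closure consists of positive laws $P$ with $\psi(P)\in B_0$. On $B_0$, the function $P\log g_\vartheta$ is uniformly strongly concave, with maximum at $\psi(P)$. By (15), the prior has no effect there at the exponential scale. Thus, for all $b,r>0$,

$$\sup_{D/n\in\mathcal O}\ \mu_D\big[\exp(b|\vartheta|);\ |\vartheta-\psi(D/n)|>r\big]=o(1/n). \tag{16}$$

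The same $\mathcal O$ serves for both sequences of priors.

**Step 4: comparison of the two posteriors.** Let $\bar\theta(D)$ and $\Sigma(D)$ be the mean and covariance of $\mu_D$. Primes denote the corresponding objects for $q_n'$. For a symmetric matrix $S$, define

$$\Gamma_q[S]=J_q^{-1}\sum_xq(x)\,\sigma''(\theta^{\mathrm T}x)\,(x^{\mathrm T}Sx)\,x.$$

For a fixed integer table $e$ with sum zero, put $F_e(\vartheta)=e\log g_\vartheta$ and $\Delta_eu(D)=u(D+e)-u(D)$. Then $\mu_{D+e}$ is proportional to $\exp(F_e)\,\mu_D$.

By (16), $\bar\theta(D)-\psi(D/n)\to0$ uniformly for $D/n\in\mathcal O$. Second-order expansions under $\mu_D$ have remainders $o(\operatorname{trace}\Sigma+1/n)$, also uniformly. Write $\simeq$ for equality up to such remainders, for either posterior. Then, using (13) for the first relation,

$$\delta_n\simeq\bar\theta+\tfrac12\Gamma_q[\Sigma],\qquad \Delta_e\bar\theta\simeq\Sigma\nabla F_e,\qquad \Delta_e\Lambda\simeq F_e(\bar\theta)+\tfrac12\operatorname{trace}(H_e\Sigma), \tag{17}$$

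where $H_e=\nabla^2F_e+\nabla F_e\nabla F_e^{\mathrm T}$. The coefficients of $\Sigma$ are evaluated at $\psi(D/n)$.

The same $\delta_n$ appears for both priors, so the first relation determines $\bar\theta-\bar\theta'$. Substituting it into the third gives

$$\Delta_e(\Lambda-\Lambda')\simeq\tfrac12\nabla F_e^{\mathrm T}\big(\Gamma_{q'}[\Sigma']-\Gamma_q[\Sigma]\big)+\tfrac12\operatorname{trace}\{H_e(\Sigma-\Sigma')\}. \tag{18}$$

The priors may be very irregular, so $n\Sigma$ need not converge pointwise. We use weak limits instead. Write $u_n\rightharpoonup u$ if

$$n^{-(2|\mathcal X|-1)}\sum_D\phi(D/n)\,u_n(D)\to\int\phi\,u$$

for every smooth $\phi$ with compact support in $\mathcal O$. The sum runs over tables with total $n$.

Put $J_P=J_{P_X}(\psi(P))$, where $P_X$ is the marginal of $P$. Summation by parts and the uniform convergence of $\bar\theta$ give

$$n\Delta_e\bar\theta\rightharpoonup\partial_e\psi=J_P^{-1}\nabla F_e. \tag{19}$$

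For $e=e_x$, we have $\nabla F_e=x$. Since the inputs span $\mathbb R^p$, (17) implies

$$\sum_xx^{\mathrm T}n\Delta_{e_x}\bar\theta\ge c\,n\operatorname{trace}\Sigma-1$$

for some $c>0$ and all large $n$. Testing against $\phi\ge0$ shows that $n\operatorname{trace}\Sigma$ has bounded averages on compact subsets of $\mathcal O$. The same holds for $\Sigma'$.

Consequently, the remainders in (17) and (18), multiplied by $n$, tend to zero in absolute average on those subsets. Now (17) and (19) give $n\Sigma\rightharpoonup J_P^{-1}$ and $n\Sigma'\rightharpoonup J_P^{-1}$. With $\mathcal C=\Gamma_{q'}-\Gamma_q$, equation (18) yields

$$2n\Delta_e(\Lambda-\Lambda')\rightharpoonup\alpha_e:=\big(J_P\,\mathcal C[J_P^{-1}]\big)^{\mathrm T}\partial_e\psi .$$

The left side has locally bounded absolute averages.

Finite differences commute, so another summation by parts gives $\partial_{e'}\alpha_e=\partial_e\alpha_{e'}$. That is, the smooth one-form $\alpha$ is closed. Its pullback under $(\theta,r)\mapsto r\otimes g_\theta$ is

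$$\big(J_r(\theta)\,\mathcal C_\theta[J_r(\theta)^{-1}]\big)^{\mathrm T}d\theta .$$

This form has no $dr$ component, so its coefficient does not depend on the marginal $r$. By analyticity, there is a smooth vector field $\lambda$ such that

$$\mathcal C_\theta[J_r(\theta)^{-1}]=J_r(\theta)^{-1}\lambda(\theta)\quad\text{for all }\theta\in\mathbb R^p\text{ and all positive }r. \tag{20}$$

**Step 5: the matrices $J_r^{-1}$ span the symmetric matrices.** For fixed $\theta$ and up to scale, $J_r$ ranges over all matrices $J=\sum_x\rho_xxx^{\mathrm T}$ with $\rho_x>0$.

Write $x\sim z$ if $K_{xz}=x^{\mathrm T}J^{-1}z$ is not identically zero as a rational function of $\rho$. Since $\partial K_{xz}/\partial\rho_{x'}=-K_{xx'}K_{x'z}$, this is an equivalence relation. Different classes are orthogonal for the inner product $J^{-1}$, so irreducibility leaves only one class.

Choose $\rho$ at which every $K_{xz}$ is nonzero. The span of the matrices $J^{-1}$ contains their second derivatives

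$$\frac{\partial^2J^{-1}}{\partial\rho_x\,\partial\rho_z}=K_{xz}\,J^{-1}(xz^{\mathrm T}+zx^{\mathrm T})J^{-1},$$

and these span the symmetric matrices. Thus (20) gives $\mathcal C_\theta[S]=S\lambda(\theta)$ for every symmetric $S$.

**Step 6: the marginals coincide.** The last identity is the condition of Weyl (1921) for two connections to have the same geodesics. We use it directly.

Let $\Phi=M_{q'}\circ M_q^{-1}$. Along a path on which $M_q(\theta)$ moves at constant velocity, $\ddot\theta=-\Gamma_q[\dot\theta\dot\theta^{\mathrm T}]$. Hence

$$\frac{d^2}{dt^2}M_{q'}(\theta)=J_{q'}\,\mathcal C[\dot\theta\dot\theta^{\mathrm T}]=(\lambda^{\mathrm T}\dot\theta)\,\frac{d}{dt}M_{q'}(\theta).$$

Put $b=\frac12J_q^{-1}\lambda$, viewed as a function of $M_q(\theta)$, and denote partial derivatives of $\Phi$ by subscripts. Polarization gives $\Phi_{ij}=b_i\Phi_j+b_j\Phi_i$. With $T_{ik}=\partial_kb_i-b_ib_k$, a further differentiation gives

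$$\Phi_{ijk}=T_{ik}\Phi_j+T_{jk}\Phi_i+2(b_ib_j\Phi_k+b_ib_k\Phi_j+b_jb_k\Phi_i).$$

The vectors $\Phi_i$ are linearly independent. Comparing $\Phi_{iik}$ with $\Phi_{iki}$ for $i\ne k$ gives $T_{ii}=0$ and $2T_{ik}=T_{ki}$. Since $p\ge2$, it follows that $T=0$, that is, $\partial_kb_i=b_ib_k$.

At $\theta=0$ we have $\sigma''=0$, so $b$ vanishes there. Uniqueness for ordinary differential equations then gives $b\equiv0$ on the connected set $M_q(\mathbb R^p)$. Thus $\Phi$ is affine. Let $A$ be its linear part.

The linear independence established in the proof of Proposition 3 now gives $q(x)Ax=q'(x)x$ for every input $x$. So every input is an eigenvector of $A$. Eigenspaces for distinct eigenvalues are independent, and irreducibility therefore forces $q'(x)/q(x)$ to be constant. Hence $q=q'$, a contradiction. ∎
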